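\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Mean bulk density of left eigenvalues in invariant ensembles of symplectic random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quaternion $\lambda$ is a left eigenvalue of a quaternion matrix $A$ if $Av=\lambda v$ for some $v\neq0$. We determine the large-$N$ mean density of left eigenvalues of an arbitrary bounded $N\times N$ matrix written in a Haar-random basis, provided the matrix is not close to obeying a quadratic relation. Inside an explicit four-dimensional domain, away from its boundary and from the real axis, the density is of order $N^2$ and is expressed through two $3\times3$ determinants. For Gaussian ensembles the domain is an ellipsoid which does not collapse at weak non-Hermiticity. For normal matrices with a positive continuous density of right eigenvalues, the limiting density vanishes to infinite order along the real axis.
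\end{abstract}

\section{Introduction}

The spectral theory of non-Hermitean quaternion ($\beta=4$) random matrices rests on the joint probability density
\begin{equation}\label{jpdf}
P_N(z_1,\dots,z_N)\propto\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2\prod_{\ell=1}^N|z_\ell-\bar z_\ell|^2\,w^2(z_\ell,\bar z_\ell),
\end{equation}
obtained by Ginibre (1965) for a Gaussian weight. Kanzieper (2002) found all its correlation functions for an arbitrary weight, showed that they vanish quadratically along the real axis, and evaluated them in Gaussian ensembles at strong and weak non-Hermiticity. He also discussed which matrix models stand behind Eq.~(\ref{jpdf}). Normal matrices realise any weight, while the Gaussian weights are realised by non-normal matrices as well. For later work on these ensembles see Benaych-Georges and Chapon (2012), Akemann, Byun and Kang (2022), and Akemann, Ebke and Parra (2022).

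The numbers $z_\ell$ are \emph{right} eigenvalues, $Av=vz$. Since quaternions do not commute, there is a second eigenvalue problem,
\begin{equation}
Av=\lambda v,\qquad \lambda\in\HH,\quad v\in\HH^N\setminus\{0\},
\end{equation}
whose solutions $\lambda$ are called \emph{left} eigenvalues. In the language of spin, $\lambda=x+i\,\mathbf y\cdot\boldsymbol\sigma$, and one asks at which energies $x$ and imaginary Zeeman fields $\mathbf y$ a zero mode appears. The two spectra agree on the real axis. Off the axis, the left spectrum depends on the orthonormal basis in which $A$ is written, so it cannot be recovered from Eq.~(\ref{jpdf}).

Left eigenvalues are poorly understood even for deterministic matrices. Their existence was proved by Wood (1985) with a topological argument, and Zhang (1997) lists their number among the open questions of the subject. The $2\times2$ case was solved by Huang and So (2001), and the $3\times3$ case was studied by Mac\'ias-Virg\'os and Pereira-S\'aez (2014). Recently, Sebek (2026) found numerically matrices with more than $N$ isolated left eigenvalues. We know of no published asymptotic result for the left spectrum of a random matrix.

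This paper gives one formula for the mean bulk density of left eigenvalues of $UAU^*$. Here $U$ is Haar distributed on the group $Sp(N)$ of quaternion unitary matrices, and $A$ is \emph{any} bounded matrix obeying two non-degeneracy conditions. No Gaussian component, normality or control of small singular values is required. The formula therefore applies to conjugation invariant ensembles whose normalised traces concentrate, and in particular to both kinds of matrix model behind Eq.~(\ref{jpdf}). It tells these models apart, although their right eigenvalues may have the same law.

Several ingredients come from elsewhere. Computing a density by fixing an eigenvector and averaging a determinant goes back to Edelman, Kostlan and Shub (1994). It was developed by Fyodorov (2018) and, for Gaussian perturbations of a fixed matrix, by Maltsev and Osman (2023). Densities of degeneracies in parametric Hermitean ensembles were computed by Wilkinson and Austin (1993). Our averages of determinants use the colour-flavour transformation of Zirnbauer (1996) in the form of Howe duality; compare Conrey, Farmer and Zirnbauer (2005).

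The paper is organised as follows. The results are announced in Section 2 and derived in Section 3. Two integrals needed in the derivation are evaluated in Section 4. Section 5 treats Gaussian and normal ensembles, and Section 6 lists what remains open.

\section{Density of left eigenvalues and depletion along real axis}

We write $\av X$ for the real part of the trace of $X$ divided by the size of $X$, and $|X|^2=X^*X$. Fix $c_0>0$. An $N\times N$ quaternion matrix $A$ is called \emph{regular} if $\|A\|\le1/c_0$ and, for all $t\in\RR^3$,
\begin{align}
\av{|t_0+t_1(A+A^*)+t_2A^*A|^2}&\ge c_0|t|^2,\label{reg1}\\
\av{|t_0+t_1A+t_2A^2|^2}&\ge c_0|t|^2.\label{reg2}
\end{align}
Some such condition is necessary: a unitary matrix violates Eq.~(\ref{reg1}), and its left spectrum lies on the unit sphere.

For $\xi\in\RR$ and $\eta>0$, put
\[
a=A-\xi,\qquad H=(a^*a+\eta^2)^{-1},\qquad\tilde H=(aa^*+\eta^2)^{-1},\qquad h=\av H,
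\]
and define $x\in\RR$ and $y>0$ by
\begin{equation}\label{map}
x=\av{AH}/h,\qquad x^2+y^2=\av{A^*AH}/h.
\end{equation}
For regular $A$, the map $(\xi,\eta)\mapsto(x,y)$ is a diffeomorphism onto an open set (Section 3.2). The \emph{bulk} $\mathcal B$ consists of the quaternions $\lambda$ for which $(\re\lambda,|\im\lambda|)$ is such an image point $(x,y)$. For $\lambda\in\mathcal B$, introduce the real symmetric matrices
\begin{equation}
\Gamma_{jk}=h^{-2}\av{\tilde HA^jHA^{*k}},\qquad\Gamma^0_{jk}=\re(\lambda^j\bar\lambda^k),\qquad j,k=0,1,2,
\end{equation}
and set
\begin{equation}\label{rho}
\boxed{\ \rho(\lambda)=\frac{(\eta h)^4}{2\pi^2}\left(\frac{\det\Gamma}{\det(\Gamma-\Gamma^0)}\right)^{1/2}.\ }
\end{equation}

\medskip\noindent\textbf{Theorem 1.} {\it Let $A$ be regular, $N$ large, and $U$ Haar distributed on $Sp(N)$. Almost surely, all non-real left eigenvalues of $UAU^*$ are isolated. Their mean counting measure has a density $R_N$ with respect to Lebesgue measure on $\HH=\RR^4$, and
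\begin{equation}\label{main}
R_N(\lambda)=N^2\rho(\lambda)\,(1+o(1)),\qquad N\to\infty.
\end{equation}
The error is uniform over regular $A$ and over $(\xi,\eta)$ in a fixed compact subset of $\RR\times(0,\infty)$. On this set $\rho$ is bounded above and below by positive constants.}

\medskip
Equations (\ref{map}) are the subordination equations of the Hermitisation method (Feinberg and Zee, 1997; Janik {\it et al}, 1997) for the sum of $A$ and a free square root of $-y^2$. Notice that no limit $\eta\to0$ is taken: $\eta$ serves as a coordinate on the left spectrum. Thus the theorem covers even the nilpotent shift with weights $1,2,1,2,\dots$. Its only right eigenvalue is $0$, yet in a random basis it has on average at least a constant times $N^2$ left eigenvalues.

Two complements follow. In both, $\mathcal B$ and $\rho$ are computed from the limiting traces, which are assumed to obey Eqs.~(\ref{reg1}) and (\ref{reg2}).

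\medskip\noindent\textbf{Corollary 2.} {\it Let $A_N$ be random, with a law invariant under conjugation by $Sp(N)$. Suppose that $\|A_N\|\le C$ with probability $1-o(N^{-2})$. Suppose also that the normalised trace of each word in $A_N,A_N^*$ lies within any given distance of a deterministic limit with probability $1-o(N^{-2})$. Then, for continuous $\phi$ compactly supported in $\mathcal B$,
\[
N^{-2}\,\EE\sum_\lambda\phi(\lambda)\longrightarrow\int\phi(\lambda)\rho(\lambda)\,d^4\lambda,
\]
the sum running over isolated left eigenvalues.}

\medskip\noindent\textbf{Proposition 3.} {\it Let deterministic $A_N$ converge strongly (traces and norms of all $*$-polynomials converge) to an element $A$ of a $C^*$-algebra with a faithful trace. Suppose that $h\to\infty$ as $\eta\to0$ at each real $\xi$ in the spectrum of $A$. Then, with probability tending to one, a given compact set disjoint from $\overline{\mathcal B}\cup\RR$ contains no left eigenvalue of $UA_NU^*$.}

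\medskip
In Section 5 we evaluate Eq.~(\ref{rho}) for the two matrix models of Eq.~(\ref{jpdf}). For the Gaussian ensemble whose right eigenvalues fill the ellipse with semi-axes $1\pm\tau$, where $0\le\tau\le1$, the result is
\begin{equation}\label{ellipsoid}
\rho(\lambda)=\frac{\left[1-x^2/(1+\tau)^2-y^2\right]^{3/2}}{2\pi^2\sqrt{(1+\tau)(1-\tau+2\tau y^2)}}.
\end{equation}
Here $\mathcal B$ is the ellipsoid with semi-axes $1+\tau,1,1,1$, with the real axis removed.

For normal matrices, let the right eigenvalues and their conjugates have a bounded, compactly supported limiting probability density $\sigma$ on $\CC$. If $\sigma$ is continuous and positive near the real point $x$, then
\begin{equation}\label{depletion}
\rho(\lambda)=\exp\left(-\frac{3+o(1)}{2\pi\sigma(x)\,y^2}\right),\qquad y\to0.
\end{equation}
The depletion of right eigenvalues is quadratic for every weight, and in the bulk it occupies a microscopic layer. That of left eigenvalues is macroscopic and of infinite order in the normal model, and is absent from the limiting density (\ref{ellipsoid}).

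\section{Derivation}

The constants $c,C>0$ depend only on $c_0$ and on the compact set in Theorem 1. To obtain uniformity it suffices to argue along sequences on which $\xi$, $\eta$ and the traces of all words in $A,A^*$ converge. For a positive quaternion matrix, $\det$ is the product of its eigenvalues. If $M$ is square, its complex form $M_\CC$ has determinant $\det(M^*M)$, and its real Jacobian is $\det(M^*M)^2$.

\subsection{The matrix $\Gamma$}

Regard $\Gamma$ and $\Gamma^0$ as quadratic forms on real polynomials $f$ of degree at most two, so that $\Gamma^0(f)=|f(\lambda)|^2$. By Eq.~(\ref{reg2}), $\Gamma\ge c$ and $y^2=\av{|A-x|^2H}/h\ge c$. Put
\[
b=\av{aH},\quad\alpha_1=\av{H\tilde H},\quad\alpha_2=\av{aH^2},\quad\alpha_3=\av{H^2},\quad\alpha_4=\av{aHaH}.
\]
Using $\tilde Ha=aH$ and $aHa^*=1-\eta^2\tilde H$, one finds in the basis $1,a,a^2$
\begin{equation}\label{table}
h^2\Gamma=\begin{pmatrix}\alpha_1&\alpha_2&\alpha_4\\ \alpha_2&h-\eta^2\alpha_3&b-\eta^2\alpha_2\\ \alpha_4&b-\eta^2\alpha_2&1-2\eta^2h+\eta^4\alpha_1\end{pmatrix}.
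\end{equation}
Equations (\ref{map}) read
\begin{equation}\label{map2}
x=\xi+b/h,\qquad y^2=1/h-b^2/h^2-\eta^2.
\end{equation}
They say that the $1\times1$ matrix $\lambda$ has the same $h$ and $b$ as $A$. Hence $h^2\Gamma^0$ is given by Eq.~(\ref{table}) with $(\alpha_1,\dots,\alpha_4)$ replaced by $(h^2,\,bh,\,h^2,\,2b^2-h+\eta^2h^2)$. Let $\alpha_j'$ be $\alpha_j$ minus this replacement. For $f=t_0(\eta^2+a^2)+t_1(\eta^2-a^2)+2t_2\eta a$, subtraction gives
\[
h^2(\Gamma-\Gamma^0)(f)=2\eta^2(\alpha_4'+\eta^2\alpha_1')\,t_0^2-\big(\av{X^2}-\av X^2\big),
\]
where $X=\eta H^{1/2}[t_1(a+a^*)-2t_2\eta]H^{1/2}$. In particular,
\begin{equation}\label{den}
h^6\det(\Gamma-\Gamma^0)=\eta^2(\alpha_4'+\eta^2\alpha_1')\left[(\alpha_4'-\eta^2\alpha_1')\alpha_3'-2\alpha_2'^2\right].
\end{equation}
By Eq.~(\ref{reg1}), $\av{X^2}-\av X^2\ge c(t_1^2+t_2^2)$. On the polynomial $(A-x)^2+y^2$, the form $\Gamma^0$ vanishes while $\Gamma\ge c$. Therefore
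\begin{equation}\label{mass}
\alpha_4'+\eta^2\alpha_1'\ge c,
\end{equation}
and $\Gamma-\Gamma^0$ has signature $(+,-,-)$ with eigenvalues bounded away from zero. This proves the bounds on $\rho$.

Both sides of Eq.~(\ref{main}) transform as densities under real affine maps of $A$. Both are invariant under rotations of $\im\lambda$, because $U$ may be multiplied by a unit quaternion. From now on we replace $A$ by $(A-x)/y$ and take
\[
\lambda=\qi,\qquad x=0,\qquad y=1.
\]
In the basis $1,A,1+A^2$ we have $\Gamma^0={\rm diag}(1,1,0)$. Let $G$ be the $2\times2$ Schur complement of the last diagonal entry of $\Gamma$ in this basis. The corresponding complement for $\Gamma-\Gamma^0$ is $G-1$. Hence
\begin{equation}\label{Sigma}
c\le G\le1-c,\qquad\frac{\det\Gamma}{\det(\Gamma-\Gamma^0)}=\det\Sigma,\qquad\Sigma=G(1-G)^{-1}.
\end{equation}

\subsection{Matrix pencils}

In any dimension $n$, let $J=U^*\qi U$ with $U$ Haar distributed on $Sp(n)$. A \emph{pencil} is a pair $(V,W)$ of $n\times d$ matrices. For $g\in\HH^d$ and $s\in\RR^2$ we write
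\begin{gather*}
M=W-JV,\qquad v=Vg,\qquad w=Wg,\qquad p=v^*w,\\
K_0=\tfrac12(V^*V+W^*W),\quad K_1=\tfrac12(V^*V-W^*W),\quad K_2=\tfrac12(V^*W+W^*V),\\
K_3=\tfrac1{2i}(V^*W-W^*V)_\CC,\qquad Q_s=K_0+s_1K_1+s_2K_2.
\end{gather*}
The matrix $Q_s$ is non-negative for $|s|\le1$.

For the pencil $(1,A)$, the matrices $Q_s$ with $|s|<1$ are exactly the matrices $H^{-1}/(1+\xi^2+\eta^2)$ with $\eta>0$. Equations (\ref{map}) with $(x,y)=(0,1)$ say that $\av{Q_s^{-1}K_j}=0$ for $j=1,2$. In other words, $s$ is a critical point of $\log\det Q_s$. By Eq.~(\ref{reg1}), this function has a negative definite Hessian. The critical point $s^*$ is thus unique, and it persists smoothly when $(x,y)$ varies. This proves that Eq.~(\ref{map}) defines a diffeomorphism.

We have $1-|s^*|^2=4\eta^2h^2\ge c$. For any pencil, put $Q=Q_{s^*}$, so that
\begin{equation}\label{q}
g^*Qg=q(v,w):=h\,(|w-\xi v|^2+\eta^2|v|^2).\qquad\text{Note that }q(f,\pm Jf)=|f|^2 .
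\end{equation}
The matrix $A^*$ is regular too, with the same $s^*$ and $q$. Everything proved for $A$ therefore applies to it.

A pencil is \emph{near $A$} if $\HH^n\subset\HH^N$, the numbers $N-n$ and $|N-d|$ are bounded, and on a subspace of $\HH^d$ of bounded codimension $V$ is injective and $W=AV$. It is \emph{normalised} if $Q=1$. In that case $g\mapsto(v,w)$ is an isometry, for the metric $q$, onto a subspace $\Lambda$ which differs from the graph of $A$ in boundedly many dimensions. The $K_j$ are then bounded, and normalised traces of their products agree up to $O(1/N)$ with those of the normalised form of $(1,A)$. Consequently, for $\sigma\cdot K=\sigma_1K_1+\sigma_2K_2$ with $\sigma\in\RR^2$,
\begin{equation}\label{K}
\av{K_1},\av{K_2}=O(1/N),\qquad\av{(\sigma\cdot K)^2}\ge c|\sigma|^2,\qquad\av{K_3}=0,\qquad\av{K_3^2}\le1-c.
\end{equation}
The last inequality is Eq.~(\ref{mass}), since $1-\av{K_3^2}=(\alpha_4'+\eta^2\alpha_1')/2h^2$ for the normalised form of $(1,A)$.

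The next two lemmas are proved in Section 4.

\medskip\noindent\textbf{Lemma 4.} {\it Fix an integer $m\ge1$. There are numbers $c_{n,m}>0$, depending on $A$ but not on the pencil, such that uniformly over $n\times n$ pencils near $A$}
\[
\EE\det(M^*M)^m=c_{n,m}\,(\det Q)^m\,(1+o(1)).
\]

\noindent\textbf{Lemma 5.} {\it For a normalised pencil near $A$, let $dg$ be the uniform probability measure on the unit sphere of $\HH^d$, and put
\[
\mu(dg)=\delta(g^*K_1g)\,\delta(g^*K_2g)\,(1-|p|^2)^{1-n}\,dg .
\]
The mass of $\mu$ is $N(\mu_*+o(1))$, with the same $\mu_*>0$ for all such pencils. Under $\mu$ divided by its mass:

{\rm(i)} for any bounded matrix $X$, one has $|g^*Xg-\av X|\le N^{-1/4}$ outside an event of probability $Ce^{-cN^{1/4}}$;

{\rm(ii)} for any bounded $2\times d$ matrix $\ell$, the vector $\sqrt N\ell g$ has bounded moments of every order and is asymptotically a quaternion Gaussian vector with covariance $\ell\ell^*$.}

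\medskip
A quaternion Gaussian of unit variance has four independent real components of variance $1/4$. We call $g$ \emph{typical} if the inequality in (i) holds for the finitely many $X$ occurring below. For typical $g$, $p=o(1)$.

The delta function of a smooth map denotes surface measure divided by the Jacobian, on the part of the zero set where the map is a submersion. By the coarea formula, it may be integrated over the variables in any order.

\subsection{Kac--Rice formulas}

For a fixed unit vector $v\in\HH^n$, the vector $w=Jv$ lies on the sphere $\{|w|=1,\ \re v^*w=0\}$. Write $Uv=v_1+v_2\qj$ with complex vectors $v_1,v_2$. Then $p=v^*w$ is the Bloch vector of their Gram matrix, which is a $2\times2$ complex Wishart matrix of unit trace. So $p$ has density proportional to $(1-|p|^2)^{n-2}$, and the direction of $w-vp$ is uniform. For $w$ uniform on the sphere, the exponent would be $2n-3$. Hence, for any $v\neq0$, the law of $Jv$ is $\wp(v,w)\,dw$ with
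\[
\wp(v,w)=c_n\,\delta\big(\tfrac12(|v|^2-|w|^2)\big)\,\delta(\re v^*w)\,\big(|v|^2|w|^2-|v^*w|^2\big)^{1-n}.
\]
If $w\notin v\HH$, the map $J\mapsto Jv$ is a submersion onto that sphere. Indeed, if $f$ is normal to the range of its differential, then $fv^*-vf^*$ commutes with $J$, and this forces $f\in\RR v+\RR w$. Given $Jv=w$, the matrix $J$ is fixed on $\mathcal W=v\HH+w\HH$, because $Jw=-v$. Its restriction to $\mathcal W^\perp$ has the invariant law. We write $\Pi$ for the orthogonal projection onto $\mathcal W$.

For a normalised pencil near $A$, solutions $g\neq0$ of $Mg=0$ with $w\in v\HH$ are almost surely absent. After a right multiplication they obey $Wg=Vg\,\qi$ and $Jv=v\qi$. By Eq.~(\ref{reg2}), the first equation confines $g$ to a complex subspace of dimension at most $(1-c)N$. For fixed $v$, the second has complex codimension $n$. For the pencil $(1,A)$ the same count works simultaneously for all non-real $\lambda$, since only finitely many $(x,y)$ and a two-sphere of directions are involved.

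Now let the pencil be normalised, near $A$, and of size $n\times(n+1)$. By Lemma 4 and analyticity, $M$ has rank $n$ almost surely. Let $g$ be a uniformly chosen unit vector in its kernel. Integrating $\delta(Mg)$ in the two orders gives, for $\phi\ge0$,
\begin{equation}\label{KR1}
\EE\,\phi(J,g)=c_n\,\omega_n\int\EE\big[\det(MM^*)^2\phi\,\big|\,Jv=w\big]\,\mu(dg),
\end{equation}
where $\omega_n=\pi^{2n}/(2n+1)!$ is the volume of $\HH P^n$.

Left eigenvalues of $UAU^*$ correspond to the zeros of $(\lambda,[v])\mapsto(A-U^*\lambda U)v$. By what was just shown, off the real axis and outside a null set of $U$, this expression is a submersion in $(U,\lambda)$ at each zero. Sard's theorem shows that almost surely all these zeros are non-degenerate. So the non-real left eigenvalues are isolated.

At a zero with $\lambda=\qi$, let $M=A-J$, let $M_v$ be its restriction to $v^\perp$, and let $u$ be a uniformly chosen unit vector with $u^*M=0$. The Jacobian in $(\lambda,[v])$ equals $D^2|\det L|$, where $D=\det(M_v^*M_v)$ and $L$ is the real $4\times4$ matrix with columns
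\[
u^*v,\qquad u^*Jv,\qquad u^*U^*\qj Uv,\qquad u^*U^*\qk Uv .
\]
The coarea formula therefore yields
\begin{equation}\label{KR2}
R_N(\qi)=\int_{\HH P^{N-1}}\wp(v,Av)\,\EE\big[D^2|\det L|\,\big|\,Jv=Av\big]\,dv=\mathcal Z\,\EE_0|\det L| .
\end{equation}
Here $\mathcal Z$ is the same integral without $|\det L|$, and $\EE_0$ refers to the resulting probability law of $(v,U)$. Disintegration in $\lambda$ is legitimate because the critical points of $v\mapsto(\re v^*Av,|Av|^2)$ form a null set. Otherwise, by analyticity, all points would be critical. The range of this map is convex by the Toeplitz--Hausdorff theorem, so it would lie on a line, contrary to Eq.~(\ref{reg1}).

\subsection{The conditional determinant}

The determinant in Eq.~(\ref{KR1}) turns out to be asymptotically constant once it is averaged. Precisely, for a normalised $n\times(n+1)$ pencil near $A$, we claim that
\begin{equation}\label{flat}
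F_m(g):=\EE\big[\det(MM^*)^m\,\big|\,Jv=w\big]=c_{n-2,m}\,r(g)^m(1+o(1))
\end{equation}
uniformly in $g$, where $0\le r\le C$, and $r(g)=r_*+o(1)$ with $r_*\ge c$ for typical $g$.

We have $\det(MM^*)=\det(\hat M\hat M^*)$, where the square matrix $\hat M$ is $M$ with the row $g^*$ appended. Given $Jv=w$, the block $Z$ of $\hat M$ formed by $\Pi M$ and $g^*$ is a deterministic $3\times(n+1)$ matrix. If its rank is less than three, put $r=0$. Otherwise
\[
\det(MM^*)=\det(ZZ^*)\det(M''^*M''),
\]
where $M''$ belongs to the square pencil $(1-\Pi)(V,W)|_{\ker Z}$, which is near $A$.

On $\ker Z$ we have $\Pi W=J\Pi V$. By Eq.~(\ref{q}), the form $Q''$ of this pencil is therefore the restriction of $1-V^*\Pi V$ to $\ker Z$. Lemma 4 gives Eq.~(\ref{flat}) with
\[
r=\det(ZZ^*)\det Q''\le C .
\]

Let $g$ be typical. Since $M^*v=2K_2g$ and $M^*w=-2K_1g$, Eq.~(\ref{K}) gives $ZZ^*\ge c$.

Next, the squared distance from $(w,-v)$ to $\Lambda$ is a bounded quadratic form in $g$. Its normalised trace is at least $c$. For the graph of $A$ this follows from Eq.~(\ref{reg2}), the distance being comparable with $|(1+A^2)v|$, and for $\Lambda$ the normalised trace differs by $O(1/N)$. So the distance is at least $c$ for typical $g$.

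Suppose that $g'\in\ker Z$ is a unit vector with $g'^*Q''g'=\epsilon^2$. Then $(Vg',Wg')$ lies within $\epsilon$ of its projection to $\mathcal W\oplus\mathcal W$, which has the form $(v,w)\gamma_1+(w,-v)\gamma_2$. It follows that $|\gamma_2|\le C\epsilon$ and $|g'-g\gamma_1|\le C\epsilon$. Since $g'\perp g$, we get $\epsilon\ge c$. Thus $Q''\ge c$. As $Q''-1$ has rank at most two, $r\ge c$.

Finally, $r$ is a function of $p$ and of the Gram matrix of $V^*v,V^*w,K_1g,K_2g,g$. This function is smooth where $ZZ^*\ge c$ and $|p|\le1/2$. Taking for $r_*$ its value at the means given by Lemma 5(i) proves the claim.

\subsection{The mass $\mathcal Z$ and the right null vector}

We never need the value of $c_{n,m}$, since it is eliminated by the normalisation of a probability measure. Fix a unit vector $e\in\HH^N$ and consider the $N\times(N+1)$ pencil
\[
V=(1,\,0),\qquad W=(A,\,e).
\]
Denote its matrices by $M_+$ and $Q_+$, keeping $Q=hH^{-1}$ for the pencil $(1,A)$. The Schur complement of $Q$ in $Q_+$ is
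\[
\varsigma=\frac{\det Q_+}{\det Q}=\min_vq(v,Av+e)=h\eta^2\,e^*\tilde He\in[c,C].
\]
Normalise the pencil by a block triangular matrix $T$ with $T^*T=Q_+$ and upper left block $Q^{1/2}$. It preserves the hyperplane $\HH^N\subset\HH^{N+1}$. Let $\mu_+$ and $\mu$ be the measures of Lemma 5 for the normalised pencil and for its restriction to the hyperplane. Equation (\ref{KR1}) with $\phi=1$ reads
\begin{equation}\label{one}
1=c_N\,\omega_N\int F_2\,d\mu_+ .
\end{equation}

If $Jv=Av$, the kernel of $M_+$ is spanned by $(v,0)$, and $\det(M_+M_+^*)=D\,|u^*e|^2$. For any $n\times(n+1)$ matrix $M$ with kernel spanned by $f$, appending a row to $M$ shows that
\begin{equation}\label{change}
\det(MM^*)=\det(T^*T)\,\frac{|f|^2}{|Tf|^2}\,\det\big(MT^{-1}(MT^{-1})^*\big).
\end{equation}
In our case $|Q^{1/2}v|=|v|$ by Eq.~(\ref{q}). The integrand of $\mathcal Z$ is homogeneous of degree $-4N$ in $v$, so the substitution $g=Q^{1/2}v$ contributes the factor $(\det Q)^{-2}$. We obtain
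\begin{equation}\label{two}
\mathcal Z\,\EE_0|u^*e|^4=\varsigma^2\,c_N\,\omega_{N-1}\int F_2\,d\mu .
\end{equation}

By Eq.~(\ref{flat}) and Lemma 5, the ratio of the integrals in Eqs.~(\ref{one}) and (\ref{two}) tends to one, uniformly in $e$. Moreover, $\omega_{N-1}/\omega_N=2N(2N+1)/\pi^2$. Now average over $e$. The mean of $|u^*e|^4$ is $6/[2N(2N+1)]$, and that of $\varsigma^2$ is $(\eta h)^4+o(1)$. Hence
\begin{equation}\label{Z}
\mathcal Z=\frac{8N^4(\eta h)^4}{3\pi^2}\,(1+o(1)).
\end{equation}

Equation (\ref{two}) also holds with a function of $v$ inserted. Averaging it over $e$ shows that, under $\EE_0$, the law of $Q^{1/2}v$ has a bounded density with respect to $\mu$ divided by its mass. Thus $Q^{1/2}v$ is typical outside an event of probability $Ce^{-cN^{1/4}}$. Since $|\det L|\le1$, that event may be discarded.

\subsection{The left null vector and the Jacobian}

Fix a typical $v$, and put $w=Av$ and $z=Mw=(1+A^2)v$. Since $Q^{-1}=H/h$, the Gram matrix of $v,w,z$ with respect to $\tilde H/h$ is $\Gamma+o(1)$, in the basis $1,A,1+A^2$.

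The equation $u^*M=0$ is equivalent to
\[
u\perp z,\qquad M'u:=(1-\Pi)A^*u+J(1-\Pi)u=0 .
\]
Thus $u$ spans the kernel for the $(N-2)\times(N-1)$ pencil $(1-\Pi)(1,A^*)|_{z^\perp}$, with $-J|_{\mathcal W^\perp}$ in the role of $J$. This pencil is near $A^*$. On $z^\perp$ we have $\Pi A^*u=-J\Pi u$, so by Eq.~(\ref{q}) its form is
\[
Q'=\big(h\tilde H^{-1}-\Pi\big)\big|_{z^\perp}.
\]
The inverse of $h\tilde H^{-1}|_{z^\perp}$ has matrix elements $G+o(1)$ between $v$ and $w$, by the definition of $G$ as a Schur complement. The vectors $v,w$ are asymptotically orthonormal. Hence Eq.~(\ref{Sigma}) and the rank two perturbation formula give
\begin{equation}\label{cov}
Q'\ge c,\qquad(v,w)^*Q'^{-1}(v,w)=\Sigma+o(1).
\end{equation}

Splitting off from $M_v$ the column in $\mathcal W\cap v^\perp$ gives $D=|z|^2(1-|p|^2)^{-1}\det(M'M'^*)$. Rescale $u$ so that $g'=Q'^{1/2}u$ is a unit vector; then $|u|^2=1+|\Pi u|^2\le C$. By Eqs.~(\ref{KR1}) and (\ref{change}), the conditional law of $g'$ under $\EE_0$ is proportional to
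\[
|u|^4F_4(g')\,\mu'(dg'),
\]
where $F_4$ and $\mu'$ belong to the normalised form of the new pencil. By Eq.~(\ref{flat}) and Lemma 5, its density with respect to $\mu'$ divided by its mass is bounded and tends to one in probability.

Lemma 5 and Eq.~(\ref{cov}) now show that $\sqrt N(u^*v,\,u^*Jv)$ has bounded moments and is asymptotically Gaussian with covariance $\Sigma$. They also show that $u^*Ju\to0$, since up to sign and an error $O(|\Pi u|^2)$ it is the variable $p$ of the new pencil. So $u,Ju,v,Jv$ are asymptotically orthonormal.

Given $J$, $u$ and $v$, the law of $U$ is invariant under left multiplication by complex unitary matrices. Write $Uv=v_1+v_2\qj$, $Uu=u_1+u_2\qj$ and $t_{jk}=u_j^Tv_k$. Then
\begin{align*}
u^*U^*\qj Uv&=(t_{21}-\bar t_{12})+(t_{22}+\bar t_{11})\qj,\\
u^*U^*\qk Uv&=-\qi(t_{21}+\bar t_{12})-\qi(t_{22}-\bar t_{11})\qj .
\end{align*}
The complex vectors $u_1,u_2,v_1,v_2$ form a Haar-rotated frame. They are asymptotically orthogonal, with squared lengths $1/2$. Hence the $\sqrt Nt_{jk}$ have bounded moments and become independent complex Gaussians of variance $1/4$. The last two columns of $\sqrt NL$ thus become independent quaternion Gaussians of unit variance, independent of the first two.

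Altogether, $\sqrt NL$ converges in law, with moments, to $\frac12\mathsf G\,(\Sigma^{1/2}\oplus1_2)$, where $\mathsf G$ is a standard real Gaussian $4\times4$ matrix. The variable $|\det\mathsf G|$ is a product of independent $\chi_1,\dots,\chi_4$ variables and has mean $3$. Therefore
\[
\EE_0|\det L|=\frac{3\sqrt{\det\Sigma}}{16N^2}\,(1+o(1)).
\]
Together with Eqs.~(\ref{Sigma}), (\ref{KR2}) and (\ref{Z}), this proves Theorem 1.

\subsection{Random matrices and the exterior of the bulk}

To prove Corollary 2, replace $A_N$ by $UA_NU^*$ and condition on $A_N$. Convergence of traces implies locally uniform convergence of the map (\ref{map}), of its inverse, and of $\rho$. So Theorem 1 applies with probability $1-o(N^{-2})$.

The remaining event contributes $o(N^2)$. Indeed, left eigenvalues are the zeros of $\det(A_N-\lambda)_\CC$, a real polynomial of degree $2N$ in four variables. By Milnor (1964), its zero set has at most $2N(4N-1)^3$ connected components.

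To prove Proposition 3, fix $\lambda\notin\overline{\mathcal B}\cup\RR$ and normalise it to $\qi$. For the limiting pencil $(1,A)$, the concave upper semicontinuous function $\av{\log Q_s}$ has no critical point in the open disc. Its maximum over $|s|\le1$ is thus attained at some $s=(\cos2\theta,\sin2\theta)$. There
\[
Q_s=F^*F,\qquad 2K_0=F^*F+F'^*F',\qquad F=\cos\theta+A\sin\theta,\qquad F'=A\cos\theta-\sin\theta .
\]
The function increases along the radius leading to $s$, which means that $\av{Q_{ts}^{-1}K_0}\le1$ for $0<t<1$. Hence $\av{(F^*F+\epsilon)^{-1}}$ stays bounded as $\epsilon\to0$, and $F$ is invertible by hypothesis.

For $A'=F'F^{-1}$, the radial inequality gives $\av{|A'|^2}\le1$, and stationarity in $\theta$ gives $\av{A'}=0$. If $\av{|A'|^2}$ were $1$, then $s$ would be a critical point. Evaluating Eq.~(\ref{map}) at nearby interior points would then put $\lambda$ in $\overline{\mathcal B}$. So $\av{|A'|^2}<1$.

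By Collins and Male (2014), a strongly convergent deterministic sequence and a Haar symplectic matrix converge jointly and strongly to free elements. Hence $(A_N,J)$ converges strongly to a free pair $(A,j)$, where $j$ is unitary, $j^2=-1$ and $\av j=0$. For free centred elements $X,Y$, the spectral radius of $XY$ is $\av{|X|^2}^{1/2}\av{|Y|^2}^{1/2}$ (Haagerup and Larsen, 2000). Therefore
\[
(\cos\theta-j\sin\theta)(A-j)F^{-1}=A'-j=-(1+A'j)j
\]
is invertible. So the least singular value of $A_N-J$ is bounded below with probability tending to one. It is a Lipschitz function of $\lambda$, and a finite cover of the compact set completes the proof.

\section{Two integrals}

\subsection{Moments of the determinant}

We prove Lemma 4. Multiplying the pencil on the right by an invertible matrix multiplies both sides by the same factor. Also, $V$ becomes invertible after an arbitrarily small perturbation of bounded rank. It is therefore enough to treat pencils $(1,B)$ in which $B$, padded by zeros, differs from $A$ by a matrix of bounded rank, provided the estimates do not involve $\|B\|$. Below, $B$ acts on $\CC^{2n}$, and a tilde refers to the pencil $(1,B^*)$. Recall that $\det\tilde Q_s=\det Q_s$.

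\medskip\noindent{\it Dual integral.} We have $J=i(2P-1)$, where $P$ projects onto a uniformly random Lagrangian subspace $\mathcal L\subset\CC^{2n}$. Let $\psi$ be the unit volume element of $\mathcal L$, and let $\mathcal C=(B+i)^{-1}(B-i)$. Then
\[
\det(B-J)^m=\det(B+i)^m\,\big(\psi^{\otimes m},\,\wedge(\mathcal C\otimes1_m)\,\psi^{\otimes m}\big).
\]
The exterior algebra of $\CC^{2n}\otimes\CC^m$ is the spin module of $\CC^{2n}\otimes\CC^{2m}$. On it, $Sp(n)$ and $Sp(m)$ generate each other's commutants (Howe, 1995), so the $Sp(m)$-invariant vectors form an irreducible $Sp(n)$-module. The vector $\psi^{\otimes m}$ belongs to this module, being the pure spinor of $\mathcal L\otimes\CC^{2m}$.

By Schur's lemma, the mean of the projection onto $\psi^{\otimes m}$ is a positive multiple of $\int_{Sp(m)}\pi(k)\,dk$, where $\pi$ is the spin action. Thus, up to a positive factor depending only on $n$ and $m$,
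\[
\EE\det(B-J)^m\propto\int_{Sp(m)}f_B(k)\,dk,\qquad f_B(k)=4^{-nm}\det(B+i)^m\,\Tr\big[\wedge(\mathcal C\otimes1_m)\,\pi(k)\big].
\]
By Jacobi's formula for the minors of an inverse, $f_B$ is polynomial in $B$, so $B\pm i$ need not be invertible.

The spin character of an element covering an orthogonal transformation $O$ has square $\det(1+O)$. Moreover, $\wedge(\mathcal C\otimes1_m)$ is $(\det\mathcal C)^{m/2}$ times an element covering $(\mathbf B+i)^{-1}(\mathbf B-i)$, where $\mathbf B=(B\otimes1_m)\oplus(-B^*\otimes1_m)$. This gives
\[
f_B(k)^2=\det\mathcal M(k),\qquad\mathcal M(k)=\tfrac12\big[\mathbf B(1+k)+i(1-k)\big],\qquad k=\begin{pmatrix}k_1&k_2\\-\bar k_2&\bar k_1\end{pmatrix}.
\]
The function $f_B$ is invariant under conjugation by $U(m)\subset Sp(m)$.

\medskip\noindent{\it Global bound.} Since $k$ is unitary, $\mathcal M\mathcal M^*$ is a real affine function of $k$. Its upper left and upper right blocks are
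\[
\tilde K_0\otimes1-\tilde K_1\otimes\frac{k_1+k_1^*}2+\tilde K_2\otimes\frac{k_1-k_1^*}{2i}\qquad\text{and}\qquad-\tfrac14(1+B^2)\otimes(k_2-k_2^T).
\]
The lower right block is obtained from the upper left one by dropping the tildes and transposing $k_1$. Put
\[
\mathcal O=\{k\in Sp(m):\ k_1=(-s_1^*+is_2^*)1_m,\ k_2=k_2^T\}.
\]
On $\mathcal O$, the matrix $k_2/\sqrt{1-|s^*|^2}$ is symmetric and unitary. By Takagi's factorisation, $\mathcal O$ is the $U(m)$-orbit of a point $k_\circ\in SU(2)\otimes1_m$. Let $\Delta$ be the distance from $k$ to $\mathcal O$. Taking the polar part of $k_2+k_2^T$ shows that $\Delta$ is comparable with $\|k_1+s_1^*-is_2^*\|+\|k_2-k_2^T\|$.

On $\mathcal O$ we have $\mathcal M\mathcal M^*=\mathbf Q:=(\tilde Q\otimes1_m)\oplus(Q\otimes1_m)$, so that $|f_B(k_\circ)|=(\det Q)^m$. In general, write
\[
\mathbf Q^{-1/2}\mathcal M\mathcal M^*\mathbf Q^{-1/2}=1+X .
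\]
Then $-1\le X\le C$, whatever $\|B\|$ is. By Eq.~(\ref{K}), $\Tr X=O(\Delta)$.

We also have $\Tr X^2\ge cN\Delta^2$. For the diagonal blocks, use Eq.~(\ref{K}). For the off-diagonal block, use Eq.~(\ref{reg2}) and the fact that the unnormalised trace of $|\tilde Q^{-1/2}(1+B^2)Q^{-1/2}|^2$ differs by $O(1)$ from its value for $A$. Since $\log(1+t)\le t-ct^2$ on $[-1,C]$,
\begin{equation}\label{global}
|f_B(k)|\le(\det Q)^m\,e^{C\Delta-cN\Delta^2}.
\end{equation}

\medskip\noindent{\it Laplace's method.} We have
\[
f_B(k)^2/f_B(k_\circ)^2=\det\big(1+\mathcal T_B(k-k_\circ)\big),\qquad\mathcal T_B=\tfrac12\mathcal M(k_\circ)^{-1}(\mathbf B-i).
\]
The matrix $\mathcal T_B$ is bounded, because $\mathbf Q^{-1/2}\mathcal M(k_\circ)$ is unitary and $\mathbf Q^{-1/2}(\mathbf B-i)$ is bounded. It differs from $\mathcal T_A$ by a matrix of bounded rank. So, near $k_\circ$, the logarithm of $f_B(k)/f_B(k_\circ)$ differs from its value for $A$ by $O(\|k-k_\circ\|)$.

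The differential of $f_A$ vanishes at $k_\circ$. Indeed, $\mathcal T_A$ acts trivially on $\CC^m$, so the differential depends only on the partial trace of the tangent vector over $\CC^m$. It is thus determined by the restriction to $SU(2)\otimes1_m$. There, evaluation of the block determinant gives $f_A^2=(\det Q_s)^{2m}$ with $k_1=-s_1+is_2$, and this is stationary at $s^*$.

Hence, for small $Y$ normal to $\mathcal O$ at $k_\circ$,
\[
f_B(k_\circ e^Y)=f_B(k_\circ)\exp\big[-Nq_A(Y)+O(\|Y\|+N\|Y\|^3)\big].
\]
Here $q_A$ is a bounded complex quadratic form independent of $B$, and $\re q_A\ge c$ by Eq.~(\ref{global}). By invariance, the integral over a tube around $\mathcal O$ reduces to an integral over $Y$ with a smooth positive Jacobian. Rescale $Y$ by $\sqrt N$ and use Eq.~(\ref{global}) for domination. This gives
\[
\int f_B\,dk=f_B(k_\circ)\,N^{-{\rm codim}\,\mathcal O/2}\,(\gamma_A+o(1)),
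\]
where $\gamma_A$ is a non-zero Gaussian integral independent of $B$. Taking absolute values proves Lemma 4.

\subsection{The constrained spherical integral}

We prove Lemma 5, beginning with the measure $\mu^0=\delta(g^*K_1g)\,\delta(g^*K_2g)\,dg$.

\medskip\noindent{\it The constraints.} By homogeneity we may replace $g$ with a Gaussian vector of mean square length one. This only introduces an independent radial variable, whose measure has mass $1+o(1)$ and concentrates at $1$.

By Eq.~(\ref{K}), $\sigma\cdot K$ has at least $cN$ singular values larger than $c|\sigma|$. Take a Gaussian vector with any mean and with covariance at least $\kappa/N$. The characteristic function of $(g^*K_1g,g^*K_2g)$ is then bounded by $(1+c\kappa^2|\sigma|^2/N^2)^{-cN}$. This pair therefore has a continuous density, and
\begin{equation}\label{dens}
\EE\,\delta(g^*K_1g)\,\delta(g^*K_2g)\le CN/\kappa^2 .
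\end{equation}
The Fourier definition of the delta functions agrees with that of Section 3.2. Indeed, by the same rank bound, $\min_{|\sigma|=1}|(\sigma\cdot K)g|$ has negative moments up to order $cN$. Integration by parts then shows that a small neighbourhood of the set where it vanishes contributes uniformly little to the density.

Multiplied by $\sqrt N$, finitely many centred bounded quadratic forms and bounded linear forms in $g$ are jointly asymptotically Gaussian. In the limit, the linear forms are independent of the quadratic ones. The bound on the characteristic function persists, up to a constant, when such forms are added to the exponent. So Fourier inversion and dominated convergence give the same limit theorem, conditioned on the two constraints.

It follows that the mass of $\mu^0$ divided by $N$ has a positive limit, and that $\sqrt Np$ and $\sqrt N\ell g$ become independent Gaussians. The limiting mass and the limiting law of $\sqrt Np$ depend only on normalised traces of products of the $K_j$. They are therefore the same for all pencils near $A$.

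Tilting the Gaussian vector by the exponential of any of the rescaled forms gives a Gaussian measure of bounded mass, to which Eq.~(\ref{dens}) applies. So all these forms have bounded exponential moments under $\mu^0/N$.

This proves the lemma for $\mu^0$. By H\"older's inequality and uniform integrability, it follows for $\mu$ once we show that, for some $\epsilon>0$,
\begin{equation}\label{UI}
\int(1-|p|^2)^{-(1+\epsilon)(d-1)}\,d\mu^0\le CN .
\end{equation}

\medskip\noindent{\it The singular weight.} On $\CC^{2d}$, consider the non-negative matrices
\[
Q(t,s)=K_0\cosh t+K_3\sinh t+s\cdot K,\qquad|s|\le1,
\]
and put $\Psi(t)=\max_s\log\det_\CC Q(t,s)$. We can write $4Q(t,s)=Y^*Y$ with
\[
Y=e^{t/2}(V-iW)\otimes e_1+e^{-t/2}(V+iW)\otimes e_2,
\]
where $e_1,e_2\in\CC^2$ are unit vectors and $e_1^*e_2=s_1-is_2$. The determinant of $Y^*Y$ is the squared norm of $\wedge^{2d}Y$, an entire function of $t$. Its supremum over $e_1,e_2$ does not depend on $\im t$. By Hadamard's three lines theorem, $\Psi$ is convex.

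Equation (\ref{K}) gives $0\le\Psi(0)\le C$ and $\av{K_0}=1+O(1/N)$. For small $t$, it also gives
\[
\Psi(t)\ge\log{\det}_\CC Q(t,s^*)=d\,t^2\big(\av{K_0}-\av{K_3^2}+O(t)\big)\ge cNt^2 .
\]
By convexity, $\Psi(t)\ge cN\min(t^2,t)$ for all $t\ge0$.

On the support of $\mu^0$ we have $g^*Q(t,s)g=\cosh t+p_1\sinh t$, where $p_1$ is the $\qi$-component of $p$. Take the maximising $s$, and apply Eq.~(\ref{dens}) to the Gaussian vector with covariance $Q(t,s)^{-1}/2d\ge ce^{-t}/N$. Integrating out the radius gives
\begin{equation}\label{tilt}
\int(\cosh t+\mathbf n\cdot p\,\sinh t)^{-(2d-2)}\,d\mu^0\le CNe^{2t-cN\min(t^2,t)}
\end{equation}
for $\mathbf n=\qi$. The same holds for every imaginary unit $\mathbf n$, since $\mu^0$ is invariant under right multiplication by unit quaternions.

Regard $(t,\mathbf n)$ as polar coordinates in hyperbolic three-space. Multiply Eq.~(\ref{tilt}) by $(\cosh t)^{\epsilon(2d-2)}$ and integrate against the volume element $\sinh^2t\,dt\,d\mathbf n$. For small $\epsilon$, the right-hand side gives at most $CN\cdot N^{-3/2}$.

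On the left-hand side, $\cosh t+\mathbf n\cdot p\,\sinh t=\sqrt{1-|p|^2}\cosh\varrho$. Here $\varrho$ is the distance to a point whose radial coordinate $t_p$ satisfies $\cosh t_p=(1-|p|^2)^{-1/2}$. On at least half of the ball $\varrho\le N^{-1/2}$ we have $t\ge t_p$. That half contributes at least $cN^{-3/2}(1-|p|^2)^{-(1+\epsilon)(d-1)}$. This proves Eq.~(\ref{UI}) and completes the proof of Lemma 5.

\section{Left eigenvalues in $\beta=4$ ensembles}

\subsection{Gaussian weight}

Let $S$ belong to the Gaussian symplectic ensemble, and let $X$ be an independent quaternion Ginibre matrix, normalised so that $\av{S^2}\to1$ and $\av{|X|^2}\to1$. The right eigenvalues of
\[
A=\sqrt\tau\,S+\sqrt{1-\tau}\,X
\]
follow Eq.~(\ref{jpdf}) with $w^2=\exp[-2N(|z|^2-\tau\re z^2)/(1-\tau^2)]$ when $\tau<1$. We allow $\tau$ to depend on $N$ and to converge in $[0,1]$. Corollary 2 applies by Gaussian concentration.

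To compute the limiting traces, allow a complex shift $z$ in place of $\xi$, so that $b$ becomes complex. Put $\nu=\eta h$ and $\kappa=\nu^2+|b|^2$. The Dyson equation of the elliptic ensemble (Janik {\it et al}, 1997) states that $(\nu,b)$ is the unique solution with $\nu>0$ of
\begin{equation}\label{Dyson}
\eta=\nu\,(1/\kappa-1),\qquad z=-b/\kappa-\tau\bar b .
\end{equation}
For real $z$, the pair $(b,\nu)$ ranges over the half-disc $\kappa<1$, $\nu>0$. Equation (\ref{map2}) gives
\[
x=-(1+\tau)b,\qquad y^2=1-\kappa,\qquad\nu^2=1-\frac{x^2}{(1+\tau)^2}-y^2 .
\]
This identifies $\mathcal B$.

The remaining traces are derivatives: $\eta^2\alpha_1=-\partial_zb$, $\alpha_4=\partial_{\bar z}b$, $\alpha_2=-\partial b/\partial(\eta^2)$ and $\alpha_3=-\partial h/\partial(\eta^2)$. With $d_1=1-\tau\kappa$ and $d_2=y^2d_1+2(1+\tau)\nu^2$, differentiation of Eq.~(\ref{Dyson}) at real $z$ yields
\[
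\alpha_1=\frac{\kappa^2(1+\kappa)}{y^4d_1d_2},\qquad\alpha_2=\frac{b\kappa}{y^2d_2},\qquad\alpha_3=\frac{\kappa^2(1+\tau\kappa)}{y^6d_2},\qquad\alpha_4=\frac\kappa{d_1}-\eta^2\alpha_1 .
\]
Substitution into Eqs.~(\ref{table}) and (\ref{den}) gives
\[
h^6\det\Gamma=\frac{\kappa^6}{y^6d_1d_2},\qquad h^6\det(\Gamma-\Gamma^0)=\eta^2\,\frac{\kappa^2(1-\tau+2\tau y^2)}{y^2d_1}\,\frac{(1+\tau)\kappa^6}{y^8d_2}.
\]
Since $\eta\kappa=\nu y^2$, the ratio of the two determinants is $1/[\nu^2(1+\tau)(1-\tau+2\tau y^2)]$. This proves Eq.~(\ref{ellipsoid}).

Proposition 3 also applies, conditionally on the matrices. Almost sure strong convergence is due to Schultz (2005). For $|\xi|\le1+\tau$, Eq.~(\ref{Dyson}) forces $\kappa\to1$ as $\eta\to0$, so that $h=\kappa/(1-\kappa)\to\infty$. For $|\xi|>1+\tau$, the implicit function theorem makes $h$ analytic in $\eta^2$ at zero, so $\xi$ is outside the spectrum. Thus a compact set disjoint from the closed ellipsoid and from $\RR$ is free of left eigenvalues with probability tending to one.

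\subsubsection{Strong non-Hermiticity}

For $\tau<1$, the density (\ref{ellipsoid}) has a positive limit on the real axis inside the ellipsoid. At $\tau=0$ it equals $(1-|\lambda|^2)^{3/2}/2\pi^2$ on the unit ball, and its integral is $2/35$.

\subsubsection{Weak non-Hermiticity}

Let $\tau\to1$. This covers the regime $\tau=1-\alpha^2/2N$ as well as Hermitean matrices. The right spectrum collapses onto $[-2,2]$, but the left spectrum remains four-dimensional:
\[
\rho(\lambda)=\frac{(1-x^2/4-y^2)^{3/2}}{4\pi^2y},\qquad\int_{\mathcal B}\rho\,d^4\lambda=\frac18 .
\]
In particular, a matrix from the Gaussian symplectic ensemble has on average at least $(1/8-o(1))N^2$ non-real left eigenvalues. Their limiting density grows like $1/y$ towards the real axis.

\subsection{General weight}

Let $A=U\,{\rm diag}(z_1,\dots,z_N)\,U^*$, with the $z_\ell$ independent of $U$; for instance, they may be drawn from Eq.~(\ref{jpdf}). Assume that, in the sense of Corollary 2, they stay bounded and the empirical measure of the points $z_\ell,\bar z_\ell$ converges to $\sigma(z)\,d^2z$ with $\sigma$ bounded. The limit is regular. All traces are integrals against $\sigma$, with
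\[
H=\tilde H=(|z-\xi|^2+\eta^2)^{-1}.
\]

Suppose that $\sigma$ is continuous and positive near the real point $x_0$. As $\eta\to0$, uniformly for $\xi$ near $x_0$,
\begin{gather*}
h\sim2\pi\sigma(\xi)\log(1/\eta),\qquad b=O(1),\\
\alpha_1=\alpha_3\sim\pi\sigma(\xi)/\eta^2,\qquad\alpha_2=O(1/\eta),\qquad\alpha_4=o(h).
\end{gather*}
The last estimate follows from cancellation in the angular integral.

By Eq.~(\ref{map2}), $x-\xi=O(1/h)$ and $y^2\sim1/h$. The map (\ref{map}) thus extends continuously to $\eta=0$, where it sends $(\xi,0)$ to itself. By the Poincar\'e--Miranda theorem, $(x_0,y)$ lies in its image for small $y$, and the preimage tends to $(x_0,0)$ as $y\to0$.

Equations (\ref{table}) and (\ref{den}) give $h^6\det\Gamma\sim\alpha_1h$ and $h^6\det(\Gamma-\Gamma^0)\sim\eta^2\alpha_3h^2$. Therefore
\[
\rho\sim\frac{\eta^3h^{7/2}}{2\pi^2},\qquad y^2\log\rho\longrightarrow-\frac3{2\pi\sigma(x_0)},
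\]
which is Eq.~(\ref{depletion}).

For Ginibre's weight, the normal model and the model with independent entries have identically distributed right eigenvalues at every $N$. For $|x|<1$ and $y\to0$, their limiting densities of left eigenvalues behave as $e^{-(3+o(1))/2y^2}$ and $(1-x^2)^{3/2}/2\pi^2$, respectively.

\section{Conclusions}

For every regular quaternion matrix written in a random basis, the mean bulk density of left eigenvalues is asymptotically $N^2\rho$, with $\rho$ given by Eq.~(\ref{rho}). It depends only on normalised traces of the regularised resolvents $H$ and $\tilde H$. Near the real axis, the limiting density grows like $1/y$ for Gaussian matrices at weak non-Hermiticity, and tends to a positive limit at strong non-Hermiticity. It vanishes to infinite order for normal matrices with a positive continuous density of right eigenvalues.

Theorem 1 concerns the mean density only. It does not cover the boundary of $\mathcal B$, nor distances from the real axis which shrink with $N$. The integrals of $\rho$ quoted above therefore give only lower bounds for the mean total number of left eigenvalues. Matching upper bounds, concentration of the count, and higher correlation functions are not proved here.

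\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Akemann G, Byun S-S and Kang N-G 2022 Scaling limits of planar symplectic ensembles, {\it SIGMA} {\bf 18} 007
\item Akemann G, Ebke M and Parra I 2022 Skew-orthogonal polynomials in the complex plane and their Bergman-like kernels, {\it Commun. Math. Phys.} {\bf 389} 621
\item Benaych-Georges F and Chapon F 2012 Random right eigenvalues of Gaussian quaternionic matrices, {\it Random Matrices Theory Appl.} {\bf 1} 1150009
\item Collins B and Male C 2014 The strong asymptotic freeness of Haar and deterministic matrices, {\it Ann. Sci. \'Ec. Norm. Sup\'er.} {\bf 47} 147
\item Conrey J B, Farmer D W and Zirnbauer M R 2005 Howe pairs, supersymmetry, and ratios of random characteristic polynomials for the unitary groups $U(N)$, arXiv:math-ph/0511024
\item Edelman A, Kostlan E and Shub M 1994 How many eigenvalues of a random matrix are real?, {\it J. Amer. Math. Soc.} {\bf 7} 247
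\item Feinberg J and Zee A 1997 Non-Hermitian random matrix theory: Method of Hermitian reduction, {\it Nucl. Phys. B} {\bf 504} 579
\item Fyodorov Y V 2018 On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles, {\it Commun. Math. Phys.} {\bf 363} 579
\item Ginibre J 1965 Statistical ensembles of complex, quaternion, and real matrices, {\it J. Math. Phys.} {\bf 6} 440
\item Haagerup U and Larsen F 2000 Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, {\it J. Funct. Anal.} {\bf 176} 331
\item Howe R 1995 Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, {\it Israel Math. Conf. Proc.} {\bf 8} 1
\item Huang L and So W 2001 On left eigenvalues of a quaternionic matrix, {\it Linear Algebra Appl.} {\bf 323} 105
\item Janik R A, Nowak M A, Papp G and Zahed I 1997 Non-Hermitian random matrix models, {\it Nucl. Phys. B} {\bf 501} 603
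\item Kanzieper E 2002 Eigenvalue correlations in non-Hermitean symplectic random matrices, {\it J. Phys. A} {\bf 35} 6631
\item Mac\'ias-Virg\'os E and Pereira-S\'aez M J 2014 A topological approach to left eigenvalues of quaternionic matrices, {\it Linear Multilinear Algebra} {\bf 62} 139
\item Maltsev A and Osman M 2023 Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, arXiv:2310.11429
\item Milnor J 1964 On the Betti numbers of real varieties, {\it Proc. Amer. Math. Soc.} {\bf 15} 275
\item Schultz H 2005 Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, {\it Probab. Theory Relat. Fields} {\bf 131} 261
\item Sebek M 2026 Computing left eigenvalues of quaternion matrices, arXiv:2603.00018
\item Wilkinson M and Austin E J 1993 Densities of degeneracies and near-degeneracies, {\it Phys. Rev. A} {\bf 47} 2601
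\item Wood R M W 1985 Quaternionic eigenvalues, {\it Bull. London Math. Soc.} {\bf 17} 137
\item Zhang F 1997 Quaternions and matrices of quaternions, {\it Linear Algebra Appl.} {\bf 251} 21
\item Zirnbauer M R 1996 Supersymmetry for systems with unitary disorder: circular ensembles, {\it J. Phys. A} {\bf 29} 7113
\end{list}

\end{document}
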